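# The Gradient Accuracy Needed for Acceleration under the Norm Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the absolute gradient accuracy needed to accelerate smooth convex minimization when the estimates also have relative error at most a fixed $\kappa\in(0,1)$. This relative bound is known as the norm condition. Our results concern dimension-independent guarantees for randomized methods with exact function values. Suppose a method may spend $n$ possibly biased estimates, with absolute tolerances $\delta_1\le\dots\le\delta_n$, in any order. We show that it can reach error $\mathcal O(1/n^2)$ with probability at least $1/2$ if and only if $\sum_{j\le cn}(\delta_j/j)^2=\mathcal O(1/n^4)$ for some $c\in(0,1]$. The criterion is the same with or without the norm condition. If instead the $k$-th estimate has a nonincreasing root mean square error bound $\sigma_k$, expected complexity $\mathcal O(1/\sqrt\epsilon)$ is attainable if and only if $\sigma_k=\mathcal O(k^{-2})$. For unbiased estimates that may violate the norm condition with a fixed positive probability, the threshold is $k^{-3/2}$.

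## 1. Introduction

We study the problem $\min_{x\in\mathbb R^d}f(x)$ when only estimates of the gradient are available. The starting point is $x_0=0$, and the following holds throughout.

**Assumption 1** *The function $f$ is convex and $L$-smooth, and attains its minimum $f_*$ at a point $x^*$ with $\|x^*\|\le R$.*

Two kinds of gradient accuracy are in common use. Line-search methods rely on the *norm condition* $\|g-\nabla f(x)\|\le\kappa\|\nabla f(x)\|$ [2, 3]. Inexact versions of Nesterov's method [10] usually rely on an absolute error of order $k^{-2}$ or smaller after $k$ iterations [1, 14]. The accelerated step search of Tran, Nguyen and Scheinberg [15], extended in [11], assumes both. It is natural to ask whether the first assumption can pay for part of the second.

It is asserted in [15], with reference to [14], that the decay rate of the absolute error is necessary. However, [14] proves upper bounds and has no norm condition. The usual lower bound for absolute errors hides a small slope completely. The norm condition forbids this, because the slope must be reported once the rest of the gradient has been made small.

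Results on relative errors do not settle the question either. For $\kappa\le1/3$, the norm condition alone allows complexity $\mathcal O(\sqrt{LR^2/\epsilon}+\kappa^2LR^2/\epsilon)$ [16]. The closest earlier work is by Vasin and Gasnikov [17]. They prove that methods confined to the span of their estimates have worst-case error $\Omega(LR^2n^{2\nu-2})$ after $n$ calls, where
$$\nu=\frac{\arcsin\kappa}{\pi}.$$
Their oracle is an affine perturbation of the gradient of a quadratic and obeys no absolute bound.

**Contributions.** We show that for possibly biased estimates, no fixed $\kappa\in(0,1)$ relaxes the absolute accuracy needed for the accelerated rate. Our lower bounds allow randomization and exact function values, and they require large dimension.

- Theorem 6 characterizes all collections of tolerances that permit error $\mathcal O(1/n^2)$. At least one estimate must have tolerance $\mathcal O(n^{-2})$, and a positive fraction must have tolerance $\mathcal O(n^{-3/2})$. A square-summability condition decides the cases in between.
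- Theorem 7 gives a stronger bound for equal tolerances. It recovers the exponent of [17] without the span restriction, even when every error is also at most $LRn^{\nu-3/2}$.
- Theorem 8 gives the exact decay thresholds for stochastic oracles of the kind used in [15].

The lower bounds are the main new ingredient. The upper bounds combine known techniques, which we credit below.

## 2. Function oracles

Fix $\kappa\in(0,1)$. An oracle may use the history of the run, but it cannot see the method's future random choices.

**(i) Zeroth-order oracle.** Given $x$, it returns $f(x)$ exactly. Our lower bounds therefore also cover inexact function values.

**(ii) First-order oracle with a tolerance ($\mathrm{FO}(\kappa)$).** Given $x$ and $\delta>0$, it returns $g$ with
$$\|g-\nabla f(x)\|\le\min\{\kappa\|\nabla f(x)\|,\ \delta\}.\tag{1}$$
We write $\mathrm{FO}(\infty)$ when only the bound $\delta$ is imposed.

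**(iii) Stochastic first-order oracle ($\mathrm{SFO}(\kappa,p,\{\sigma_k\})$).** On its $k$-th call, at a point $y_k$, it returns $g_k=\nabla f(y_k)+\xi_k$ with
$$\mathbb P_k\big[\|\xi_k\|\le\kappa\|\nabla f(y_k)\|\big]\ge p,\qquad \mathbb E_k\|\xi_k\|^2\le\sigma_k^2.\tag{2}$$
Here $\mathbb P_k$ and $\mathbb E_k$ condition on everything preceding the answer. The oracle is *unbiased* if $\mathbb E_k\xi_k=0$. When the step sizes stay between two positive constants, the gradient assumptions of [15] amount to (2) with $\sigma_k$ of order $k^{-2-\beta/2}$ for some $\beta>0$.

## 3. Algorithm Framework

A *method* is any randomized procedure that learns about $f$ through these oracles. It knows $L$, $R$ and the oracle parameters, and it may query arbitrary points. The number of zeroth-order calls between consecutive first-order calls may be arbitrarily large, provided it is bounded independently of $d$. The same applies before the first call and after the last.

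**Budgets.** A *budget* is a list $\boldsymbol\delta=(\delta_1\le\dots\le\delta_n)$ of positive tolerances. A method uses each entry at most once, in an order that it may choose adaptively. A point $x$ is *$\epsilon$-accurate* if $f(x)-f_*\le\epsilon$. Let $\mathcal E_\kappa(\boldsymbol\delta)$ be the infimum of all $\epsilon$ for which some method outputs an $\epsilon$-accurate point with probability at least $1/2$, for every $d$, every $f$ and every oracle $\mathrm{FO}(\kappa)$.

**Definition 1 (Loss factor)** *Let $V_m=\big(\sum_{j\le m}\delta_j^2/j^2\big)^{1/2}$, with $V_0=0$. The loss factor of the budget is*
$$\Lambda=(n+1)^2\min_{0\le m\le n}\left\{\frac1{(m+1)^2}+\frac{V_m}{LR}\right\}\in[1,(n+1)^2].\tag{3}$$

**Hitting time.** For the stochastic oracle, $N_\epsilon$ is the number of first-order calls completed before an $\epsilon$-accurate point is first queried. For fixed $L$ and $R$, a class of oracles *permits acceleration* if some method has $\mathbb E[N_\epsilon]=\mathcal O(1/\sqrt\epsilon)$ as $\epsilon\to0$, uniformly over $d$, $f$ and the class.

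All our upper bounds use the following variant of accelerated stochastic approximation and dual averaging [8, 20].

> **Algorithm 1** Anchored Accelerated Gradient Method
>
> **Initialization:** Choose $0<\alpha\le1/(8L)$. Set $\eta=\alpha/12$, $A_0=0$ and $z_1=x_0$.
>
> **For** $k=1,2,\dots$:
> 1. Set $A_k=A_{k-1}+k^2$ and $y_k=(A_{k-1}x_{k-1}+k^2z_k)/A_k$.
> 2. Obtain an estimate $g_k=\nabla f(y_k)+\xi_k$.
> 3. Set $x_k=y_k-\alpha g_k$ and $z_{k+1}=\big(k(z_k-\eta kg_k)+x_0\big)/(k+1)$.

## 4. Analysis

### 4.1. Bounds on the Error for a Given Budget

We begin with the errors that Algorithm 1 tolerates.

**Lemma 2** *Suppose that, for all $k\le K$,*
$$\|\mathbb E_k\xi_k\|\le\sigma k^{-2},\qquad \mathbb E_k\|\xi_k\|^2\le\|\nabla f(y_k)\|^2+\sigma^2k^{-3}.$$
*Then Algorithm 1 satisfies $\mathbb E[f(x_K)-f_*]\le(36R^2/\alpha+13\alpha\sigma^2)/K^2$.*

The lower bounds start from the classical smoothed maximum of affine functions with orthogonal slopes [5, 9]. We tilt each slope toward coordinates that the method has not yet discovered, and the oracle omits the tilt. The tilts move the minimizer closer to $x_0$ without making it easier to find. The norm condition requires the omitted part to be small relative to every convex combination of the slopes seen so far.

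Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Let $P_k$ be the projection onto the first $k$ coordinates, and let $Q_k=I-P_k$.

**Definition 3 (Chain)** *Vectors $a_1,\dots,a_N\in\ell^2$ form a $(B,h,\kappa')$-chain if*

- *(C1) $P_{i-1}a_i=0$ and $\|a_i\|\le B$ for all $i$;*
- *(C2) $\|v\|\ge h>0$ for all $v\in\operatorname{conv}\{a_1,\dots,a_N\}$;*
- *(C3) $\|Q_kv\|\le\kappa'\|v\|$ for all $k\le N$ and $v\in\operatorname{conv}\{a_1,\dots,a_k\}$.*

*Set $G=LRh/(20NB^2)$ and $H(k)=G\max_{i\le k}\|Q_ka_i\|$. A tolerance $\delta$ costs at most $s$ if any $s$ consecutive integers in $\{1,\dots,N\}$ include some $k$ with $H(k)\le\delta$.*

The cost is the number of coordinates that the oracle may have to give away to meet the tolerance.

**Lemma 4 (From chains to lower bounds)** *Take a $(B,h,\kappa')$-chain with $\kappa'<\kappa$. Suppose $\delta_j$ costs at most $s_j$ and $\sum_js_j<N$. Then for every method there are $d$, $f$ and an oracle $\mathrm{FO}(\kappa)$ such that, with probability at least $9/10$, every query and the output satisfy*
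$$f(x)-f_*\ge\epsilon_0:=\frac{LR^2h^2}{40NB^2}.$$

Orthonormal slopes have $h^2=1/N$ and give the classical bound. The next lemma improves $h$ by a separately adjustable factor at each dyadic scale.

**Lemma 5 (Dyadic chains)** *Let $N=2^J$ and $w_1,\dots,w_J\in[0,w]$, where $w\le1/16$. Put $h_0=1$ and $h_l^2=h_{l-1}^2/(1+(1-w_l)^2)$. There is a $(\sqrt2,h_J,15w)$-chain of length $N$ such that*
$$H(k)\le G\sum_{l>s}w_lh_{l-1}\quad\text{whenever }2^s\text{ divides }k.\tag{4}$$

Fitting the weights $w_l$ to the budget gives our main result.

**Theorem 6 (Arbitrary budgets)** *There is an absolute constant $C$ such that, for every $\kappa\in(0,1)$ and every budget,*
$$\frac{LR^2}{6000(n+1)^2}\,\Lambda^{\kappa/90}\ \le\ \mathcal E_\kappa(\boldsymbol\delta)\ \le\ \mathcal E_\infty(\boldsymbol\delta)\ \le\ \frac{CLR^2}{(n+1)^2}\,\Lambda .$$

Fix $L,R,\kappa$ and take one budget for each $n$. By Theorem 6, error $\mathcal O(1/n^2)$ is attainable exactly when $\Lambda$ stays bounded. By (3), this means that
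$$\sum_{j\le cn}\frac{\delta_j^2}{j^2}=\mathcal O(n^{-4})\quad\text{for some }c\in(0,1].\tag{5}$$

Condition (5) forces $\delta_1=\mathcal O(n^{-2})$ and $\delta_{\lceil cn/2\rceil}=\mathcal O(n^{-3/2})$. These two requirements are not sufficient. For $s\ge0$, the budget $\delta_j=j^s/n^2$ satisfies (5) if and only if $s<1/2$.

The criterion also determines the sampling cost of acceleration. Suppose tolerance $\delta$ takes $\delta^{-2}$ samples. By the Cauchy–Schwarz inequality, (5) implies $\sum_j\delta_j^{-2}=\Omega(n^4\log^2n)$. The budget $\delta_j=n^{-2}\sqrt{j/\log n}$ satisfies (5) and attains this order, whereas equal tolerances need order $n^5$.

### 4.2. Bounds on the Expected Hitting Time

For equal tolerances, a translation-invariant chain gives a better exponent.

**Theorem 7 (Equal tolerances)** *Let $\kappa\in(0,1)$, $\delta_1=\dots=\delta_n=\delta$ and $M=(n+1)^2\delta/(LR)$. For every method there are $d$, $f$ and an oracle $\mathrm{FO}(\kappa)$ such that, with probability at least $9/10$, every query and the output satisfy*
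$$f(x)-f_*\ \ge\ \frac{1-2\nu}{4000}\cdot\frac{LR^2}{(n+1)^2}\,\min\Big\{M^{\frac{4\nu}{1+2\nu}},\ (n+1)^{2\nu}\Big\}.$$

The second term in the minimum gives the rate of [17], and it applies as soon as $\delta\ge LR(n+1)^{\nu-3/2}$. As $\kappa\to1$, the exponent of $M$ tends to $1$. This is the exponent in the upper bound of Theorem 6, since here $\Lambda\le1+2M$.

Our last result follows from Lemma 2 and Theorem 7.

**Theorem 8 (Decay thresholds)** *Let $\kappa\in(0,1)$ and $p\in(0,1]$, and let $\{\sigma_k\}$ be positive and nonincreasing.*

1. *The class $\mathrm{SFO}(\kappa,p,\{\sigma_k\})$ permits acceleration if and only if $\sigma_k=\mathcal O(k^{-2})$.*
2. *If $p<1$, its unbiased members permit acceleration if and only if $\sigma_k=\mathcal O(k^{-3/2})$.*
3. *If $p=1$, its unbiased members always permit acceleration.*

Part 3 follows from the known result under strong growth [18] and is included for contrast. Part 1 confirms the exponent asserted in [15] for monotone schedules. Theorem 6 shows that the assertion does not extend to methods that choose when to be accurate.

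**Remark 1 (Discussion and Future Work)** We have determined when the loss relative to $1/n^2$ is bounded. We have not determined its exact exponent when it is unbounded. The method attaining (5) is randomized and uses $L$ and $R$. We leave open whether a deterministic method, or a step search that does not know $L$, can attain the same criterion.

## Appendix A. Detailed Proofs for the Lower Bounds

### A.1. Proof of Lemma 4: From chains to lower bounds

We use a random embedding as in [19], and a radial term to control distant queries as in [4].

**The function.** The vectors $Q_Na_i$ span at most $N$ dimensions, so we may assume $a_i\in\mathbb R^{2N}$. Let $U:\mathbb R^{2N}\to\mathbb R^d$ be a uniformly random linear isometry. Put $D=G^2B^2/L$, so that
$$\epsilon_0=10ND=GRh/2\le GBR/2.$$
Fix $r>1$ with $\kappa'\le\kappa\sqrt{1-r^{-2}}$, and define
$$\phi(x)=\max\Big\{-2\epsilon_0,\ \ \max_{i\le N}\big(G\langle Ua_i,x\rangle-7iD\big),\ \ 2GB(\|x\|-rR)-2\epsilon_0\Big\}.$$

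Let $f(x)=\min_y\{\phi(y)+\frac L2\|x-y\|^2\}$, and write $\hat x$ for the minimizing $y$. Then $f$ is convex and $L$-smooth, and it has the same minimizers and minimum as $\phi$. Since $\phi$ is $2GB$-Lipschitz,
$$\nabla f(x)=L(x-\hat x)\in\partial\phi(\hat x),\qquad\|x-\hat x\|\le2GB/L.\tag{6}$$

Let $u$ be the unit vector in the direction of the shortest element of $\operatorname{conv}\{a_i\}$. By (C2), $\langle a_i,u\rangle\ge h$ for all $i$. Hence $\phi(-RUu)=-2\epsilon_0=f_*$, and Assumption 1 holds.

**The oracle.** It keeps a counter $k$, initially $0$, and the span $W$ of all queries and of $Ue_1,\dots,Ue_k$. Each new query $x$ is first added to $W$, and the output counts as a last query.

At a first-order call with tolerance $\delta_j$, the oracle raises the counter to the first $k'>k$ with $H(k')\le\delta_j$. It discloses the new columns of $U$, adds them to $W$, and returns the orthogonal projection $\Pi_W\nabla f(x)$. Since $k'\le k+s_j$, the counter never exceeds $N-1$. We first analyze this process and check (1) afterwards.

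**Undisclosed columns stay hidden.** Fix the method's random seed. Conditionally on the history, the law of $U$ is invariant under orthogonal maps $O$ that fix $W$ pointwise. This follows by induction. Disclosing a column preserves invariance under the maps that also fix that column. For $x\in W$, replacing $U$ by $OU$ changes neither $f(x)$ nor $\Pi_W\nabla f(x)$, so the answers also preserve invariance.

Let $q$ bound the total number of queries, and track $\rho=\|Q_kU^\top\Pi_W\|_F^2$. It can increase in two ways.

- A query adds at most one unit direction $\omega\perp W$ and increases $\rho$ by at most $\|U^\top\omega\|^2$. By invariance, this has conditional mean at most $2N/(d-q-N)$.
- Disclosing $c=Ue_{k+1}$ adds the direction of $c-\Pi_Wc$. We have $\|\Pi_Wc\|^2\le\rho$ and $Q_{k+1}U^\top c=0$. So $\rho$ increases by at most $\rho^2/(1-\rho)$, which is at most $\rho$ when $\rho\le1/2$.

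Let $Z$ be the sum of the terms $\|U^\top\omega\|^2$. For $0<\iota\le1/2$, the event $2^NZ\le\iota^2$ implies $\rho\le\iota^2$ throughout. By Markov's inequality, it has probability at least $9/10$ once $d$ is large. On this event, a query $x$ made with counter $k$ satisfies
$$\|Q_kU^\top x\|\le\iota\|x\|.\tag{7}$$
We choose $\iota$ so that $GB\iota\big((2r+1)R+2GB/L\big)\le D$.

**Gap and accuracy.** Suppose (7) holds. If $\|\hat x\|>(2r+1)R$, the radial term exceeds $GB\|\hat x\|$ and is the only active term of $\phi$ at $\hat x$. Then $f(x)>0$, and $\nabla f(x)$ is parallel to $x$, so the answer is exact.

Otherwise (C1), (6) and (7) give $|G\langle Ua_i,\hat x\rangle|\le3D$ for every $i>k$. The affine term with index $k+1$ therefore strictly exceeds all later ones, and
$$f(x)\ge\phi(\hat x)\ge-3D-7ND\ge-\epsilon_0=f_*+\epsilon_0.$$

It follows that $\nabla f(x)=\lambda GUv+\mu\hat x$, where $\lambda\in[0,1]$, $\mu\ge0$ and $v\in\operatorname{conv}\{a_1,\dots,a_{k+1}\}$. If $\lambda>0$, then $v$ involves only active indices. If $\mu>0$, then $\|\hat x\|\ge rR$. By (6), $(1+\mu/L)\nabla f(x)=\lambda GUv+\mu x$. Since $x\in W$, the error of the answer is at most
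$$\lambda G\|Q_{k'}v\|\le\min\{H(k'),\ \kappa'\lambda G\|v\|\}.\tag{8}$$

It remains to rule out cancellation when $\lambda,\mu>0$. Activity and (C2) give
$$G\langle Uv,\hat x\rangle\ge\phi(\hat x)\ge-GRh\ge-GR\|v\|.$$
The cosine between $Uv$ and $\hat x$ is thus at least $-1/r$. In all cases, $\|\nabla f(x)\|\ge\lambda G\|v\|\sqrt{1-r^{-2}}$. Together with (8), this proves (1).

Finally, modify the oracle to return $\nabla f(x)$ whenever the projection violates (1). It is then always valid, and the run is unchanged on the event above. Averaging over $U$ and the seed gives a fixed $U$ with the required probability. ∎

### A.2. Proof of Lemma 5: Dyadic chains

Split $\{1,\dots,N\}$ into consecutive *level-$l$ blocks* of length $2^l$. Define
$$u^{(0)}=(1),\qquad u^{(l)}=\big((1-w_l)u^{(l-1)},\,u^{(l-1)}\big).$$
Then $\|u^{(l)}\|=1/h_l$ and $2^{-1/2}\le h_l/h_{l-1}\le3/4$.

For a level-$l$ block $I$ with $l\ge1$, let $u_I$ be the unit vector obtained by placing $h_{l-1}u^{(l-1)}$ on the right half of $I$. Set
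$$a_i=e_i+\sum w_lh_{l-1}u_I,$$
where the sum runs over all levels $l$ and level-$l$ blocks $I$ whose left half contains $i$. All entries are nonnegative. The terms have disjoint supports, so $\|a_i\|^2\le2$, and (C1) holds. If $2^s$ divides $k$ and $i\le k$, the terms of level $l\le s$ are supported in $\{1,\dots,k\}$. This proves (4).

For a level-$l$ block $I$ and $i\in I$, we have $\langle a_i|_I,u^{(l)}\rangle=1$. Indeed, by induction on $l$ the value is $1$ if $i$ lies in the right half, and $(1-w_l)+w_l$ if it lies in the left half. For $v=\sum_ic_ia_i$ with $c_i\ge0$, nonnegativity then gives
$$\|v|_I\|\ge h_l\sum_{i\in I}c_i.\tag{9}$$
Taking $l=J$ proves (C2).

For (C3), let $c_i=0$ for $i>k$. Let $I_l$ be the level-$l$ block containing $k$, and put $C_l=\sum_{i\in I_l}c_i$ and $C_{-1}=0$. Apply (9) to the disjoint blocks $I_0$ and $I_l\setminus I_{l-1}$ to get
$$\|v\|^2\ge\sum_{l=0}^Jh_l^2(C_l-C_{l-1})^2.$$
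Also $h_lC_l\le\sum_{j\le l}(3/4)^{l-j}h_j(C_j-C_{j-1})$. Young's convolution inequality therefore gives $\sum_lh_l^2C_l^2\le16\|v\|^2$.

Only the blocks $I_l$ can contribute to coordinates of $v$ beyond $k$. Hence, entrywise,
$$0\le Q_kv\le\sum_{l\ge1}w_lh_{l-1}C_l\,u_{I_l}.$$
For $j<l$, the restriction of $u_{I_l}$ to any level-$(j-1)$ block has norm at most $h_{l-1}/h_{j-1}$. So $\langle u_{I_l},u_{I_j}\rangle\le(3/4)^{l-j}$, and the Gram matrix of these vectors has norm at most $7$. Using $h_{l-1}^2\le2h_l^2$, we conclude that
$$\|Q_kv\|^2\le7\cdot2\cdot16\,w^2\|v\|^2\le(15w)^2\|v\|^2.\qquad∎$$

### A.3. Proof of Theorem 6: The lower bound

By scaling, let $L=R=1$. Let $N$ be the power of two in $[4(n+1),8(n+1))$. We apply Lemma 5 with $w=\kappa/16$. Put
$$\Gamma=Nh_J^2=\prod_l(1-w_l+w_l^2/2)^{-1}.$$
Then
$$e^{\sum_lw_l/2}\le\Gamma\le e^{\sum_lw_l},\qquad h_l^2\le\Gamma2^{-l},\qquad G=\frac{\sqrt\Gamma}{40N^{3/2}},\qquad\epsilon_0=\frac{\Gamma}{80N^2}.\tag{10}$$

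If $\Lambda<32$, take all $w_l=0$. Every tolerance costs at most $1$, and Lemma 4 gives the claim because $32^{1/90}<1.04$.

Now let $\Lambda\ge32$, and let $b\ge1$ be the largest integer with $8\cdot4^b\le\Lambda$. Define $m$ by $m+1=\lceil(n+1)\sqrt{2/\Lambda}\,\rceil$. Then $1\le m\le n$ and $m\le(N/4)\sqrt{2/\Lambda}$. By (3), $(n+1)^2V_m\ge\Lambda/2$.

**Accuracy classes.** Let $\tau$ range over the integer powers of two with $\tau\le\delta_m$. Let $n_\tau\le m$ be the first index $j$ with $\delta_j\ge\tau$. Define
$$V^2=\sum_\tau\frac{\tau^2}{n_\tau},\qquad\varphi_\tau=\frac{\tau^2}{n_\tau V^2},$$
so that $\sum_\tau\varphi_\tau=1$. Since $\delta_j^2\le4\sum_{\tau\le\delta_j}\tau^2$ for $j\le m$,
$$V_m^2\le4\sum_\tau\tau^2\sum_{j\ge n_\tau}j^{-2}\le8V^2.$$
In particular, $N^2V\ge\Lambda$.

Let $l_\tau$ be the integer with $2^{l_\tau}\le N\varphi_\tau/(2n_\tau)<2^{l_\tau+1}$. Call $\tau$ *usable* if $l_\tau\ge b$.

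Put $y=2^{b+1}/N$. An unusable $\tau$ has $\tau/(n_\tau V)<\sqrt y$, and therefore $\tau<mV\sqrt y$ and $\varphi_\tau<\tau\sqrt y/V$. Summing a geometric series gives
$$\sum_{\tau\text{ unusable}}\varphi_\tau\le2my\le2^b\sqrt{2/\Lambda}\le\frac12.$$

**Weights.** Each usable class is spread over $b$ consecutive levels:
$$w_l=\frac\kappa{16}\sum_{\substack{\tau\text{ usable}\\ l_\tau-b<l\le l_\tau}}\varphi_\tau.$$
These levels lie in $\{1,\dots,J\}$. We have $w_l\le\kappa/16$ and $\kappa b/32\le\sum_lw_l\le b/16$. By (10), $e^{\kappa b/64}\le\Gamma\le2^{b/2}$.

The contribution of class $\tau$ to $G\sum_lw_lh_{l-1}$ is at most
$$\frac{G\sqrt\Gamma\,\varphi_\tau}{16}\sum_{l>l_\tau-b}2^{-(l-1)/2}\ \le\ \frac{\Gamma2^{b/2}\sqrt{n_\tau\varphi_\tau}}{80N^2}\ =\ \frac{\Gamma2^{b/2}\,\tau}{80N^2V}\ \le\ \frac\tau2.\tag{11}$$

**Costs.** Given $\delta_j$, let $s$ be the largest $l_\tau$ over usable $\tau>\delta_j$, or $s=0$ if there is none. Only classes $\tau\le\delta_j$ contribute to levels above $s$. By (4) and (11), $H(k)\le\delta_j$ at every multiple of $2^s$. So $\delta_j$ costs at most $2^s$.

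Fewer than $n_\tau$ tolerances lie below $\tau$. The total cost is therefore at most
$$n+\sum_{\tau\text{ usable}}n_\tau2^{l_\tau}\le n+N/2<N.$$
Lemma 4 applies. Since $4^b>\Lambda/32$ and $64\ln4<90$,
$$\epsilon_0\ge\frac{e^{\kappa b/64}}{5120(n+1)^2}\ge\frac{(\Lambda/32)^{\kappa/90}}{5120(n+1)^2}\ge\frac{\Lambda^{\kappa/90}}{6000(n+1)^2}.\qquad∎$$

### A.4. Proof of Theorem 7: Equal tolerances

Identify $\ell^2$ with the power series with real coefficients in the Hardy space $H^2$, so that $e_i$ corresponds to $z^{i-1}$. Let $N=n+1$, $0<\gamma<\nu$ and $m\ge1$. Define
$$T(z)=(1+\zeta)^\gamma,\qquad\zeta=\frac z{m(1-z)},\qquad a_i=z^{i-1}T(z).$$
For $|z|\le1$ with $z\ne1$, we have $\operatorname{Re}(1+\zeta)\ge1/2$. The principal branch is therefore well defined, with $T(0)=1$ and $|\arg T|\le\pi\gamma/2$. Also $|T(z)|\le(2/|1-z|)^\gamma$ and $\gamma<1/2$, so $T\in H^2$.

**Property (C1).** Integrating the derivative along the segment from $1$ to $1+\zeta$ gives $|T-1|\le|\zeta|$. For $|\zeta|\ge1$ we also have $|T-1|\le3|\zeta|^\gamma$. At $z=e^{\mathrm it}$ with $0<|t|\le\pi$, we have $|\zeta|\le2/(m|t|)$. Hence
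$$\|T-1\|^2\le\frac9\pi\int_0^\infty\min\Big\{\frac2{mt},\Big(\frac2{mt}\Big)^\gamma\Big\}^2dt\le\frac{12}{(1-2\gamma)m}.$$
Thus (C1) holds with $B^2=13/(1-2\gamma)$, and $H(k)\le GB/\sqrt m$ for every $k$.

**Property (C2).** An element of the convex hull is $v=cT$, where $c$ is a polynomial of degree less than $N$ with nonnegative coefficients and $c(1)=1$. At $z_0=1-1/N$ we have $c(z_0)\ge1/e$ and $T(z_0)\ge(N/m)^\gamma$. The Cauchy–Schwarz inequality gives $|v(z_0)|\le\sqrt N\|v\|$. So (C2) holds with $h=(N/m)^\gamma/(e\sqrt N)$.

**Property (C3).** We use the argument of Helson and Szegő [6] for the angle between past and future. Let $\deg c<k$ and $\theta=\pi\gamma$. On the unit circle, $c\overline T$ has no frequencies of index $k$ or more. Moreover, $\overline T/T=e^{\mathrm i\psi}$ with $|\psi|\le\theta$, which implies $|1-e^{\mathrm i\psi}\cos\theta|\le\sin\theta$. Therefore
$$\|Q_kv\|\le\big\|cT-c\overline T\cos\theta\big\|_{L^2}\le\|v\|\sin\theta,$$
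and $\sin\theta<\kappa$.

**Choice of $m$.** Let $X=\min\{N,M^{2/(1+2\gamma)}\}$ and $m=N/X$. Then
$$H(k)\le LRN^{-2}X^{\gamma+1/2}\le\delta,$$
so every call costs at most $1$. Lemma 4 gives
$$\epsilon_0=\frac{(1-2\gamma)LR^2X^{2\gamma}}{520e^2N^2}.$$
Since $520e^2<4000$, the theorem follows by taking $\gamma$ close enough to $\nu$. ∎

## Appendix B. Detailed Proofs for the Upper Bounds and the Hitting Time

### B.1. Proof of Lemma 2

Write $v_k=f(x_k)-f_*$ and $\nabla_k=\nabla f(y_k)$, and define
$$\Phi_k=\eta A_{k-1}v_{k-1}+\tfrac k2\|z_k-x^*\|^2.$$
Convexity of $f$ and of the squared norm gives
$$A_k(f(y_k)-f_*)\le A_{k-1}v_{k-1}+k^2\langle\nabla_k,z_k-x^*\rangle,$$
$$(k+1)\|z_{k+1}-x^*\|^2\le k\|z_k-\eta kg_k-x^*\|^2+R^2.$$
Combining these, we obtain
$$\Phi_{k+1}\le\Phi_k+\eta A_k\big(f(x_k)-f(y_k)\big)+\tfrac12\eta^2k^3\|g_k\|^2-\eta k^2\langle\xi_k,z_k-x^*\rangle+\tfrac12R^2.\tag{12}$$

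The hypotheses imply
$$\mathbb E_k\langle\nabla_k,g_k\rangle\ge\tfrac34\|\nabla_k\|^2-\sigma^2k^{-4},\qquad\mathbb E_k\|g_k\|^2\le4\|\nabla_k\|^2+2\sigma^2k^{-3}.$$
By smoothness and $\alpha\le1/(8L)$,
$$\mathbb E_kf(x_k)-f(y_k)\le-\tfrac\alpha2\|\nabla_k\|^2+2\alpha\sigma^2k^{-3}.$$

Since $k^3/3\le A_k\le k^3$ and $\alpha=12\eta$, the second and third terms on the right of (12) have total conditional mean at most $25\eta^2\sigma^2$. The fourth has conditional mean at most $\eta\sigma\|z_k-x^*\|\le\Phi_k/(2k)+\eta^2\sigma^2$. With $S=R^2+52\eta^2\sigma^2$, we get
$$\mathbb E_k\Phi_{k+1}\le\Big(1+\frac1{2k}\Big)\Phi_k+\frac S2.$$
By induction, $\mathbb E\Phi_k\le kS$ for $k\le K+1$. Finally, $A_K\ge(K+1)K^2/3$ gives $\mathbb Ev_K\le3S/(\eta K^2)$, which is the claim. ∎

### B.2. Proof of Theorem 6: The upper bound

Every oracle $\mathrm{FO}(\kappa)$ is an oracle $\mathrm{FO}(\infty)$, so $\mathcal E_\kappa\le\mathcal E_\infty$. To bound $\mathcal E_\infty$ we use the randomized telescoping estimator of [13]. See [7, 12] for related trade-offs between accuracy and cost in optimization.

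Let $m$ attain the minimum in (3). If $m<63$, output $x_0$, whose gap is at most $LR^2/2$. Otherwise let $J\ge5$ be the largest integer with $2^{J+1}-1\le m$, and put $K=2^{J-5}\ge(m+1)/128$.

Group $0$ consists of $\delta_1$. For $1\le i\le J$, group $i$ consists of the $\delta_j$ with $2^{i-1}<j\le2^i$. By monotonicity,
$$\sum_{i=0}^J2^{-i}\delta_{2^i}^2\le4V_m^2.$$

**The estimator.** To estimate $\nabla f(y)$, start with $i=J$. Obtain an answer $g^{(i)}$ with a tolerance from group $i$, and only then draw a fair sign $\varsigma_i$. Stop if $\varsigma_i=1$, and otherwise continue with $i-1$. At $i=0$, always set $\varsigma_0=1$. Return
$$g=\sum_{i\text{ visited}}\varsigma_i2^{J-i}g^{(i)}.$$

The coefficients always sum to one, and group $i$ is visited with probability $2^{i-J}$. Each sign is drawn after the corresponding answer. The error terms with $i\ge1$ are therefore martingale differences, even against an adaptive oracle. Treating the term $i=0$ separately, we obtain, conditionally on the past,
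$$\|\mathbb E[g-\nabla f(y)]\|\le\delta_1\le V_m,\qquad\mathbb E\|g-\nabla f(y)\|^2\le2\sum_{i=0}^J2^{J-i}\delta_{2^i}^2\le256KV_m^2.$$

**The method.** Run $K$ iterations of Algorithm 1 with this estimator, taking $\sigma=16K^2V_m$ and $\alpha=\min\{1/(8L),R/\sigma\}$. For the analysis, suppose that a call to an exhausted group returns the exact gradient. Lemma 2 gives
$$\mathbb E[f(x_K)-f_*]\le288LR^2/K^2+784RV_m.$$
With probability at least $3/4$, the gap is at most four times this bound.

The actual method stops if it needs an exhausted group. The number of visits to a group of size $s$ is binomial with mean at most $s/16$. It exceeds $s$ with probability at most $(e/16)^{s+1}\le5^{-s-1}$. The sum over the group sizes $1,1,2,4,\dots$ is less than $1/4$. The method therefore has gap at most $C\big(LR^2/(m+1)^2+RV_m\big)$ with probability at least $1/2$. ∎

### B.3. Proof of Theorem 8: Decay thresholds

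**Sufficiency.** In each of the three cases, the hypotheses of Lemma 2 hold for all $k$ with a constant $\sigma$. In part 3 one can take $\sigma=0$. Run Algorithm 1 and evaluate $f$ at every $x_k$. With $C'=36R^2/\alpha+13\alpha\sigma^2$, Markov's inequality gives
$$\mathbb E[N_\epsilon]\le1+\sum_{k\ge1}\min\Big\{1,\frac{C'}{\epsilon k^2}\Big\}=\mathcal O(1/\sqrt\epsilon).$$

**Necessity in part 1.** Fix a method and $n$. Answer the first $n$ calls with the oracle of Theorem 7 for $\delta=\sigma_n$, and answer later calls exactly. Since $\{\sigma_k\}$ is nonincreasing, (2) holds for every $p$.

Let $\epsilon_n$ be half the bound in Theorem 7. Then $\mathbb E[N_{\epsilon_n}]\ge9n/10$, and $\epsilon_n\to0$. If $n^2\sigma_n$ is unbounded, so is $n^2\epsilon_n$. Hence $\sqrt{\epsilon_n}\,\mathbb E[N_{\epsilon_n}]$ is unbounded.

**Necessity in part 2.** Take $n$ large enough that $q=1/(4n)\le1-p$, and let $\delta=\sigma_n/(2\sqrt n)$. Let $\xi$ be the error that the oracle of Theorem 7 would make on the current call. Make the error $\xi$ with probability $1-q$, and the error $-(1-q)\xi/q$ with probability $q$. After the second outcome, or after $n$ calls, answer exactly.

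This oracle is unbiased and meets the norm condition with probability at least $p$. Its mean square error is at most $\delta^2/q=\sigma_n^2$. With probability at least $3/4$, the second outcome never occurs, so the bound of Theorem 7 holds with probability at least $1/2$. Now $M\ge n^{3/2}\sigma_n/(2LR)$. If $n^{3/2}\sigma_n$ is unbounded, we conclude as in part 1. ∎
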